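# Which singular value bound dominates? Prescribing eigenvalues of a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kokabifar, Loghmani and Karbassi (2014) gave lower bounds $\alpha_1^*,\dots,\alpha_k^*$ for the spectral norm distance from an $n\times n$ matrix $A$ to the matrices with $k$ prescribed eigenvalues. In their experiments the last one, the Malyshev-type bound, was nearly always the largest. This paper determines how often that happens for a large real or complex Gaussian matrix. The prescribed numbers are assumed to lie in the bulk of the spectrum, to be far apart on the scale $n^{-1/2}$, and to be real when $A$ is real. For fixed $k\ge2$, with probability tending to one, the distance is exactly $\alpha_1^*$, the bounds are nonincreasing, and the standard hypotheses for exactness of $\alpha_k^*$ fail at every maximizer. The probability that $\alpha_k^*$ is nevertheless exact has an explicit asymptotic value, which is exponentially small in $k$. If $k\to\infty$ and an averaged separation condition holds, the ratio of $\alpha_k^*$ to the distance tends to zero in probability.

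## 1. Introduction

Throughout, singular values are numbered increasingly, $\sigma_1\le\sigma_2\le\cdots$, and $\|\cdot\|$ is the spectral norm. In 1999, Malyshev [17] showed that the distance from $A\in\mathbb C^{n\times n}$ to the matrices having $\lambda$ as a multiple eigenvalue is
$$\max_{\gamma\ge0}\ \sigma_2\begin{bmatrix}A-\lambda I&\gamma I\\0&A-\lambda I\end{bmatrix}.$$
Ikramov and Nazari [12] considered a triple eigenvalue, and Gracia [11] and Lippert [15] two prescribed eigenvalues. Lippert [16] studied several eigenvalues and gave examples in which the construction fails. Mengi [18] treated an eigenvalue of any multiplicity, and Kressner, Mengi, Nakić and Truhar [14] treated arbitrary lists. The formulas of [14, 18] need two *qualifications* at a maximizer: the singular value must be simple, and the blocks of its right singular vector must be linearly independent. In [14] these are called mild and are expected to hold in examples of practical interest.

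Let $\lambda_1,\dots,\lambda_k$ be distinct, $2\le k\le n$, and let $\rho$ be the distance from $A$ to the complex matrices having all of them as eigenvalues. Put $B_i=A-\lambda_iI$ and
$$Q_A(\gamma)=I\otimes A-T(\gamma)\otimes I,$$
where $T(\gamma)$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_k$ and $(i,i+j)$ entry $-\gamma_{i,j}\in\mathbb C$. For a nonempty $S\subseteq\{1,\dots,k\}$, build $Q_{A,S}(\gamma)$ in the same way from the $\lambda_i$ with $i\in S$, and define
$$\alpha(S)=\sup_\gamma\sigma_{|S|}\big(Q_{A,S}(\gamma)\big),\qquad \alpha_j^*=\max_{|S|=j}\alpha(S).$$
In particular $\alpha_1^*=\max_i\sigma_1(B_i)$.

These are the lower bounds of Kokabifar, Loghmani and Karbassi [13, Section 2], with the indices taken distinct. Their construction of an optimal perturbation assumes that $\alpha_k^*$ dominates the other bounds, and that it is a simple singular value at a maximizer with $\prod_i\gamma_{i,1}\ne0$. The remark closing Section 4 of [13] reports that exceptions to the dominance were very rare in experiments, and insignificant in size. This suggests a question that seems not to have been studied: *for a random matrix, how rare are the exceptions, and how large are they?*

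Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A matrix is called *Gaussian* if its entries are independent standard normal variables in $\mathbb K$, with $\mathbb E|g|^2=1$. The question is answered under the following assumption.

**(G)** $A=G/\sqrt n$, where $G$ is Gaussian and $n\to\infty$. The numbers $\lambda_i\in\mathbb K$ are nonrandom, may depend on $n$, satisfy $|\lambda_i|\le\theta$ for a fixed $\theta<1$, and
$$\mathcal E_n:=\frac1{kn}\sum_{i\ne j}|\lambda_i-\lambda_j|^{-2}\longrightarrow0 .$$

For fixed $k$, the last condition says that $\sqrt n\,|\lambda_i-\lambda_j|\to\infty$. In that case Theorem 5.1 shows that, with probability tending to one,
$$\rho=\alpha_1^*\ge\alpha_2^*\ge\dots\ge\alpha_k^*,$$
and no maximizer satisfies the hypotheses of [13] or both qualifications. It also gives the probability that $\alpha_k^*=\rho$. For instance, if $\mathbb K=\mathbb R$ and the $|\lambda_i|$ have a common limit, this probability tends to
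$$p_k=(k-1)\int_0^\infty e^{-kt^2/2}\sinh^{k-2}t\,dt, \tag{1}$$
so that $p_2=\sqrt\pi/2\approx0.886$ and $p_{10}\approx0.141$. For $k\to\infty$, Theorem 5.2 finds the asymptotic value of $\alpha_k^*$ and shows that $\alpha_k^*/\rho\to0$ in probability. The exact equalities come from a deterministic criterion, Theorem 4.3, which needs neither qualification.

It is known that small singular values of well separated shifts of a random matrix are asymptotically independent, and that their singular vectors are almost orthogonal. See Cipolloni, Erdős and Schröder [4, 5], Bourgade, Cipolloni and Huang [2], and Cipolloni, Erdős and Xu [6]. Those works allow much more general entries, with losses of small powers of $n$. Here an estimate for products of the inverses $B_i^{-1}$ themselves is needed, without such losses, so Section 3 proves the Gaussian statements directly.

## 2. Two estimates for the lower bounds

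Let $\nu_i(\sigma)$ be the number of singular values of $B_i$ not exceeding $\sigma$. Taking $\gamma=0$ gives
$$\alpha(S)\ge\tau(S):=\sigma_{|S|}\Big(\bigoplus_{i\in S}B_i\Big). \tag{2}$$
The first lemma is the argument of [13, Section 2], with geometric multiplicities counted.

**Lemma 2.1.** *If $\sum_{i\in S}\dim\ker(B_i+\Delta)\ge|S|$, then $\dim\ker Q_{A+\Delta,S}(\gamma)\ge|S|$ for all $\gamma$, and $\alpha(S)\le\|\Delta\|$. In particular $\alpha_j^*\le\rho$ for all $j$.*

**Proof.** The $\lambda_i$ are distinct, so the triangular factor is diagonalizable and $Q_{A+\Delta,S}(\gamma)$ is similar to $\bigoplus_{i\in S}(B_i+\Delta)$. Apply Weyl's inequality to $Q_{A+\Delta,S}=Q_{A,S}+I\otimes\Delta$. $\square$

The second lemma needs only orthogonality on average.

**Lemma 2.2.** *Let $B_{i(a)}v_a=\varepsilon_au_a$ for $a=1,\dots,N$, with unit vectors $u_a,v_a$ and $0\le\varepsilon_a\le\varepsilon$. Put $U=[u_1,\dots,u_N]$, $V=[v_1,\dots,v_N]$ and*
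$$\Theta=\|U^*U-I\|_F^2+\|V^*V-I\|_F^2 .$$
*If $0<\delta<1$ and $N\ge k+\Theta/\delta^2$, then $\alpha_k^*\le\varepsilon\sqrt{(1+\delta)/(1-\delta)}$.*

**Proof.** Fix $\gamma$, and let $\ell_i$ be a unit eigenvector of $T(\gamma)$ for $\lambda_i$. Let $\tilde U$ and $\tilde V$ have columns $\ell_{i(a)}\otimes u_a$ and $\ell_{i(a)}\otimes v_a$. Then $Q_A(\gamma)\tilde V=\tilde U\Sigma$, where $\Sigma=\operatorname{diag}(\varepsilon_a)$. Since $|\ell_i^*\ell_j|\le1$,
$$\|\tilde U^*\tilde U-I\|_F^2+\|\tilde V^*\tilde V-I\|_F^2\le\Theta .$$
So the two Gram matrices together have at most $\Theta/\delta^2$ eigenvalues outside $[1-\delta,1+\delta]$. Hence there is a subspace of dimension at least $k$ on which
$$\|\tilde Vx\|^2\ge(1-\delta)\|x\|^2,\qquad\|\tilde U\Sigma x\|^2\le(1+\delta)\varepsilon^2\|x\|^2 .$$
The Courant–Fischer theorem gives the stated bound for $\sigma_k(Q_A(\gamma))$. $\square$

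## 3. Properties of the small singular values and their singular vectors

In this section $n$ is large, $|\lambda_i|\le\theta$, and
$$z_i=\sqrt n\,\lambda_i,\qquad R_i=B_i^{-1}=\sqrt n\,(G-z_i)^{-1},\qquad c_i=\sqrt{1-|\lambda_i|^2}.$$
"Unitary" means orthogonal when $\mathbb K=\mathbb R$, and "invariance" refers to the invariance of the law of $G$ under unitary similarity. Constants $C$ depend only on $\theta$ and on the block size $m$ introduced below.

We use the classical hard edge limit [7, 8, 19]. If $\Gamma$ is Gaussian of order $m\to\infty$, then $(\sqrt m\,\sigma_a(\Gamma))_{a\ge1}$ converges, in finite-dimensional distributions, to a random sequence $0<\xi_1<\xi_2<\cdots$. The function
$$M(t)=\sum_a\mathbb P(\xi_a\le t)$$
is finite and continuous. Write
$$E_0(t)=\mathbb P(\xi_1>t),\qquad E_1(t)=\mathbb P(\xi_1\le t<\xi_2).$$
Then $E_0(t)=e^{-t-t^2/2}$ over $\mathbb R$ and $E_0(t)=e^{-t^2}$ over $\mathbb C$. It follows that no $\xi_a$ has an atom, that $\xi_a\to\infty$, and that $M$ increases strictly from $0$ to $\infty$.

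**Definition 3.1.** Fix $m\ge1$, and let $J$ consist of the first $m$ columns of the identity. A *frame* of a square matrix $G$ at $z$ is a pair $(W,\Phi)$, with $\Phi$ of order $m$, such that $W^*W=I$ and $(G-z)W=J\Phi$.

If $G-z$ is invertible, a frame exists, is unique up to a right unitary factor, and satisfies $(G-z)^{-1}J=W\Phi^{-1}$.

Frames obey a recursion, obtained by a block version of Trotter's Householder reduction [21]. Take independent Gaussian matrices $G'$, $Z$, $X$ of sizes $(N-m)\times(N-m)$, $(N-m)\times m$ and $m\times N$. Write $Z=OJH$, where $H=(Z^*Z)^{1/2}$ and $O$ is unitary and depends only on $Z$. With $D=\operatorname{diag}(I,O)$, the matrix
$$G=D\begin{bmatrix}X\\ [\,JH\ \ \ G'\,]\end{bmatrix}D^*=\begin{bmatrix}XD^*\\ [\,Z\ \ \ OG'O^*\,]\end{bmatrix}$$
is Gaussian of order $N$. Given a frame $(W',\Phi')$ of $G'$ at $z$, put
$$\Psi=H^{-1}\Phi',\quad K=(I+\Psi^*\Psi)^{-1/2},\quad \hat W=\begin{bmatrix}-\Psi\\W'\end{bmatrix}K,\quad \Phi=X\hat W+z\Psi K. \tag{3}$$
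Direct multiplication shows that $(D\hat W,\Phi)$ is a frame of $G$ at $z$. Note that $X$ is independent of $(\hat W,\Psi,K)$.

**Lemma 3.2.** *Let $G$ be Gaussian of order $n$, and let $z\in\mathbb K$ satisfy $|z|\le\theta\sqrt n$.*

1. *Every frame satisfies $\mathbb E\|\Phi\|_F^2\le C$.*
2. *The variables $\|(G-z)^{-1}e_1\|$ and $n^{-1/2}\|(G-z)^{-1}\|_F$ are tight, uniformly in $n$ and $z$.*
3. *If $g,y\in\mathbb K^n$ are unit vectors and $q$ is a unit vector along $(G-z)^{-1}g$, then $\mathbb E|y^*q|^2\le C/n$.*
4. *The number $\nu$ of singular values of $G-z$ not exceeding $t/\sqrt n$ satisfies $\mathbb E\nu^2\le C(1+t^4)$.*

**Proof.** 1. Let $a_N=\mathbb E\|\Phi\|_F^2$ at order $N\le n$. The inverse Wishart mean satisfies $\mathbb EH^{-2}\preceq I/(N-2m-1)$, and $\|K\|\le1$. So (3) gives
$$a_N\le m^2+\frac{|z|^2}{N-2m-1}\,a_{N-m}.$$
Also $a_N\le\mathbb E\|G-z\|_F^2\le2n^2$. Iterate $\lfloor\sqrt n\rfloor$ times, starting from $N=n$. In this range the fraction is at most $(1+\theta^2)/2$, so $a_n\le C$. After a slight increase of $\theta$, the result also applies at orders $n-O(1)$.

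2. Take $m=1$. Given $G'$ and $Z$, the scalar $\Phi$ is a shifted standard normal variable. Hence $\|(G-z)^{-1}e_1\|=1/|\Phi|$ is tight. By invariance, $n^{-1/2}\|(G-z)^{-1}g\|$ is tight for an independent Gaussian vector $g$. For any fixed matrix $R$, the Paley–Zygmund inequality gives $\mathbb P(\|Rg\|^2\ge\|R\|_F^2/2)\ge1/12$. The second assertion follows.

3. By invariance assume $g=e_1$, and take $m=1$. By (3), $|e_1^*q|\le|\Phi'|/H$, whose mean square is at most $C/n$. The law of the line through $q$ is invariant under unitary matrices fixing $e_1$. So $\mathbb E|y^*q|^2\le1/(n-1)$ for $y\perp e_1$. Decompose a general $y$ accordingly.

4. Delete four rows of $G-z$, and let $d_j$ be the distance from the $j$th remaining row to the span of the others. The inverse squared singular values of the remaining matrix sum to $\sum_jd_j^{-2}$. By interlacing, $\nu\le4+(t^2/n)\sum_jd_j^{-2}$. Given the other rows, $d_j$ is the norm of a shifted Gaussian vector in $\mathbb K^5$. Thus $\mathbb Ed_j^{-4}\le C$, which proves the claim. $\square$

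The next lemma is an analogue, at nonrandom points, of the estimates for angles between eigenvectors in [1, 3].

**Lemma 3.3.** *Let $z\ne w$ in $\mathbb K$ have modulus at most $\theta\sqrt n$, and let $g,h\in\mathbb K^n$ be unit vectors. If $q$ and $q'$ are unit vectors along $(G-z)^{-1}g$ and $(G-w)^{-1}h$, then*
$$\mathbb E|q^*q'|^2\le C|z-w|^{-2}.$$

**Proof.** Assume $g=e_1$, let $P$ delete the first coordinate, and put $\beta=\dim_{\mathbb R}\mathbb K$. Then $q$ spans the kernel of $P(G-z)$. Choose $q$, and an $n\times(n-1)$ isometry $U$ onto $q^\perp$, as measurable functions of this line. Write $(G-z)q=fe_1$. By Lemma 3.2(1), $\mathbb E|f|^2\le C$.

*The conditional law.* Write $P(G-z)=[-Lx,\ L]$ with $L$ square, so that $q$ is proportional to $(1,x)$. In the variables $(x,L)$, Lebesgue measure becomes $|\det L|^\beta\,dx\,dL$. For fixed $x$, the matrix $P(G-z)U$ is $L$ times a fixed invertible matrix, and
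$$\|PG\|_F^2=\|PGU\|_F^2+|z|^2\|Pq\|^2 .$$
Given $PG$, the quantities $e_1^*Gq$ and $e_1^*GU$ are independent and Gaussian. Consequently, given $(q,f)$, the matrix $Y=GU$ has density proportional to
$$|\det(PY-zPU)|^\beta \tag{4}$$
with respect to the Gaussian law.

*An inequality for the overlap.* Put $d=|z-w|\le2\sqrt n$ and
$$\Omega=\{|f|\le d/4,\ |h^*q|\le1/4\}.$$
By Lemma 3.2, $\mathbb P(\Omega^c)\le C/d^2$. From now on work on $\Omega$. Let
$$b=(G-w)q=(z-w)q+fe_1,\qquad b'=b-hh^*b,\qquad a=b'/\|b'\| .$$
Then $\|b'\|\ge d/2$ and $|h^*b|\le d/2$. Write $q'=sq+p$, with $s=q^*q'$ and $p\perp q$. By the definition of $q'$,
$$sb+(G-w)p\in\mathbb Kh. \tag{5}$$
Let $\Pi$ be the orthogonal projector onto $\{a,h\}^\perp$. By (5), $\Pi(Y-wU)U^*p=0$. The matrix $\Pi(Y-wU)$ has rank $n-2$ almost surely. So $U^*p$ is a multiple, of modulus at most one, of a unit vector $\hat x$ determined by $(q,f,\Pi Y)$. Multiplying (5) by $a^*$ gives
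$$\tfrac12d\,|s|\le|a^*Y\hat x|+|w|\,|a^*p| . \tag{6}$$

*The two terms.* Since $b^*p=\bar f\,e_1^*p$, we have $|a^*p|\le|e_1^*p|+|h^*p|$. As $p=q'-sq$, Lemma 3.2(3) bounds the mean square of the last term of (6) by $C|w|^2/n\le C$.

For the other term, condition further on $(I-aa^*)Y$. This fixes $\hat x$. A determinant is affine along a rank one update. So by (4) the row $r=a^*Y$ has density proportional to $|\psi(r)|^\beta$, with $\psi$ affine and not identically zero. If $\mathbb E_0$ denotes Gaussian expectation, the conditional mean of $|r\hat x|^2$ is
$$\frac{\mathbb E_0|r\hat x|^2|\psi|^\beta}{\mathbb E_0|\psi|^\beta}\le\frac{\sqrt3\,(\mathbb E_0|\psi|^{2\beta})^{1/2}}{\mathbb E_0|\psi|^\beta}\le C .$$
The last step holds because the $L^1$, $L^2$ and $L^4$ norms of an affine function of a Gaussian vector are comparable, with absolute constants. Hence $\mathbb E(|s|^2\mathbf 1_\Omega)\le C/d^2$. $\square$

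**Corollary 3.4.** *For $i\ne j$,*
$$\mathbb E\,\frac{\|R_i^*R_j\|_F^2+\|R_iR_j^*\|_F^2}{\|R_i\|_F^2\,\|R_j\|_F^2}\le\frac C{n|\lambda_i-\lambda_j|^2}.$$

**Proof.** Let $g,h$ be independent Gaussian vectors, and let $q,q'$ be unit vectors along $R_ig$, $R_jh$. Given $G$, the variable $|g^*R_i^*R_jh|$ has second moment $\|R_i^*R_j\|_F^2$ and fourth moment at most $9\|R_i^*R_j\|_F^4$. The inequalities of Hölder and Cauchy–Schwarz give
$$\tfrac13\|R_i^*R_j\|_F\le\mathbb E_{g,h}|g^*R_i^*R_jh|\le\big(\mathbb E_{g,h}|q^*q'|^2\big)^{1/2}\|R_i\|_F\|R_j\|_F .$$
Divide by the last two factors, square, and apply Lemma 3.3. The same argument for $G^*$ handles $R_iR_j^*$. $\square$

The next proof recovers the small singular values from a few columns of the inverse. That idea is due to Tao and Vu [20].

**Lemma 3.5.** *Under (G) with $k\ge1$ fixed, the array $(nc_i\sigma_a(B_i))_{i,a}$ converges in finite-dimensional distributions to $(\xi_{i,a})_{i,a}$, whose $k$ rows are independent copies of $(\xi_a)$.*

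**Proof.** Fix $m$, and let $(W_i,\Phi_i)$ be frames of $G$ at $z_i$. For $i\ne j$,
$$W_i^*W_j=\Phi_i^*\,\big((G-z_i)^{-1}J\big)^*\big((G-z_j)^{-1}J\big)\,\Phi_j=o_{\mathbb P}(1)$$
by Lemmas 3.2 and 3.3. The same holds at orders $n-O(1)$.

Use (3) simultaneously for $z_1,\dots,z_k$. We have $H/\sqrt n\to I$, $\Psi_i\to0$ and $K_i\to I$ in probability. So the Gram matrix of $[\hat W_1,\dots,\hat W_k]$ tends to $I$. If $V$ is the isometric polar factor of this matrix, then $XV=[\Gamma_1,\dots,\Gamma_k]$ is Gaussian and independent of everything constructed earlier. Thus
$$\Phi_i=\Gamma_i+\lambda_i\Phi_i'+o_{\mathbb P}(1).$$
Building $G$ in $r$ such steps, with $r$ fixed, gives
$$\Phi_i=\sum_{t=0}^{r-1}\lambda_i^t\,\Gamma_{i,t}+\lambda_i^r\,\Phi_i^{(r)}+o_{\mathbb P}(1),$$
where the $\Gamma_{i,t}$ are independent Gaussian matrices. For large $n$, the middle term has mean square at most $C\theta^{2r}$. Let $n\to\infty$ and then $r\to\infty$. The singular values of $c_1\Phi_1,\dots,c_k\Phi_k$ converge jointly in law to those of $k$ independent Gaussian matrices $\Gamma^{(1)},\dots,\Gamma^{(k)}$ of order $m$.

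Now put $\tilde R_i=R_i/n$. Let $Z$ be a new $n\times m$ Gaussian matrix, and put $\Xi_i=m^{-1}\tilde R_iZZ^*\tilde R_i^*$. We have $Z^*Z/n\to I$ and $\sqrt n\,\tilde R_iJ=W_i\Phi_i^{-1}$. By invariance, the $a$th largest eigenvalue of $c_i^{-2}\Xi_i$ therefore converges in law to $(m\sigma_a(\Gamma^{(i)})^2)^{-1}$, jointly in $i$ and $a\le m$.

On the other hand, $\Xi_i$ is an average of $m$ conditionally independent terms, so
$$\mathbb E_Z\|\Xi_i-\tilde R_i\tilde R_i^*\|_F^2\le\frac3m\|\tilde R_i\|_F^4 .$$
By Lemma 3.2(2), $\|\tilde R_i\|_F$ is tight. Hence the $a$th largest eigenvalue of $\Xi_i$ differs from $(n\sigma_a(B_i))^{-2}$ by a quantity that tends to zero in probability as $m\to\infty$, uniformly in $n$. Letting $m\to\infty$ completes the proof. $\square$

## 4. Construction of the optimal perturbation

This section is deterministic. Let $A$ be any matrix for which all $B_i$ are invertible. Put $R_i=B_i^{-1}$ and
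$$\chi=\max_{i\ne j}\max\{\|R_i^*R_j\|,\|R_iR_j^*\|\}.$$

**Definition 4.1.** A singular value $\sigma$ of $Q_A(0)=\bigoplus_iB_i$ is *detached* if it is simple, if $\delta:=\chi\sigma^2\le1/3$, and if $Q_A(0)$ has no other singular value in $[\sigma/(1+6k\delta),\,\sigma]$.

The next lemma shows that all singular values up to a detached one can be annihilated together, at no extra cost.

**Lemma 4.2.** *Let $\sigma$ be detached, with $B_{i_0}v=\sigma u$ and $B_{i_0}^*u=\sigma v$ for unit vectors $u,v$. There is a matrix $\Delta$ such that*
$$\Delta v=-\sigma u,\qquad\|\Delta x\|<\sigma\|x\|\ \ (x\notin\mathbb Cv),\qquad\dim\ker(B_i+\Delta)\ge\nu_i(\sigma)\ \ (1\le i\le k).$$

**Proof.** Scale so that $\sigma=1$. Then $\chi=\delta$, $R_{i_0}u=v$ and $R_{i_0}^*v=u$. Let $\mathcal U_i$ be spanned by the left singular vectors of $B_i$ with singular values less than $1$. By detachedness, there is $\omega>1+6k\delta$ with $\|R_ip\|\ge\omega\|p\|$ on every $\mathcal U_i$.

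Let $p_i\in\mathcal U_i$. Since $p_i=R_i^*(B_i^*p_i)$ and $\|B_i^*p_i\|\le\|p_i\|$, the definition of $\chi$ gives
$$|p_i^*p_j|,\ \ |(R_ip_i)^*R_jp_j|\le\delta\|p_i\|\|p_j\|\qquad(i\ne j), \tag{7}$$
$$\|R_iu\|\le\delta,\qquad|u^*p_i|,\ \ |v^*R_ip_i|\le\delta\|p_i\|\qquad(i\ne i_0). \tag{8}$$
Define $\zeta_{i_0}=0$ and
$$\zeta_i=\frac{v^*R_ip_i-u^*p_i}{1-v^*R_iu}\qquad(i\ne i_0).$$
By (8), $|\zeta_i|\le3\delta\|p_i\|$. The vectors
$$y=\sum_i(p_i+\zeta_iu),\qquad x=\sum_iR_i(p_i+\zeta_iu)$$
depend linearly on $(p_1,\dots,p_k)$, and the choice of $\zeta_i$ gives $u^*y=v^*x$. If $\sum_i\|p_i\|^2=1$, then (7) and (8) yield
$$\|y\|\le\sqrt{1+k\delta}+3\delta\sqrt k\le1+4k\delta,\qquad\|x\|\ge\sqrt{\omega^2-k\delta}-3\delta^2\sqrt k\ge\omega-2k\delta .$$
Thus $\|y\|<\|x\|$.

Put $x'=x-vv^*x$ and $y'=y-uu^*y$. Since $u^*y=v^*x$, we have $\|y'\|<\|x'\|$ unless all $p_i$ vanish. So $(p_i)\mapsto x'$ is injective, and $x'\mapsto-y'$ is a well defined strict contraction from a subspace of $v^\perp$ into $u^\perp$. Extend it by zero on the orthogonal complement to a matrix $\Delta'$, and set
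$$\Delta=-uv^*+\Delta'. \tag{9}$$
The first two assertions follow, and $\Delta x=-y$.

If only $p_i$ is nonzero, then $B_ix=y$, so $x\in\ker(B_i+\Delta)$. This gives $\dim\mathcal U_i$ independent null vectors. For $i=i_0$ they are orthogonal to the additional null vector $v$. $\square$

The consequences are collected in the next theorem.

**Theorem 4.3.** *Let all $B_i$ be invertible.*

1. *If $\tau(S)$ is detached, then $\alpha(S)=\tau(S)$.*
2. *If $\alpha_1^*$ is detached, then $\rho=\alpha_1^*$, and Lemma 4.2 supplies an optimal perturbation.*
3. *If $\tau(\{1,\dots,k\})$ is detached, then every maximizer $\gamma$ of $\sigma_k(Q_A(\gamma))$ has $\prod_i\gamma_{i,1}=0$. Moreover, $Q_A(\gamma)$ has a right singular vector for $\alpha_k^*$ with only one nonzero block, so at least one qualification fails.*

**Proof.** Since $\sum_{i\in S}\nu_i(\tau(S))\ge|S|$, part 1 follows from Lemma 4.2, Lemma 2.1 and (2). Since $\nu_i(\alpha_1^*)\ge1$ for every $i$, Lemma 4.2 gives $\rho\le\alpha_1^*$, which proves part 2.

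For part 3, let $\sigma=\tau(\{1,\dots,k\})=\alpha_k^*$, and take $\Delta,u,v,i_0$ from Lemma 4.2. Write $Q=Q_A(\gamma)$ and $T=T(\gamma)$. The kernel of $Q_{A+\Delta}(\gamma)$ has dimension at least $k$. So it contains a unit vector $x$ orthogonal to the first $k-1$ right singular vectors of $Q$. Then
$$\sigma\le\|Qx\|=\|(I\otimes\Delta)x\|\le\sigma .$$
Equality on the left gives $Q^*Qx=\sigma^2x$. Equality on the right gives $x=\ell\otimes v$ for some $\ell\in\mathbb C^k$, and hence $Qx=\sigma\,\ell\otimes u$. Therefore
$$0=Q_{A+\Delta}(\gamma)x=\big((\lambda_{i_0}-T)\ell\big)\otimes v,\qquad 0=Q^*Qx-\sigma^2x=\sigma\big((\lambda_{i_0}-T)^*\ell\big)\otimes u .$$
As $T$ is upper triangular with distinct diagonal entries, the first equation supports $\ell$ on $\{1,\dots,i_0\}$ and the second on $\{i_0,\dots,k\}$. So $\ell$ is a multiple of $e_{i_0}$. The two equations now say that row and column $i_0$ of $T$ vanish off the diagonal. Since $k\ge2$, some $\gamma_{i,1}$ is zero. $\square$

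## 5. Dominance among the lower bounds

Put $\mu=\max_tE_1(t)$. The function $E_1$ is continuous, vanishes at $0$ and $\infty$, and satisfies $E_1\le1-E_0<1$. Hence $\mu<1$.

**Theorem 5.1.** *Assume (G), with $k\ge2$ fixed. With probability tending to one:*

1. *$\alpha(S)=\tau(S)$ for every $S$, and $\rho=\alpha_1^*\ge\alpha_2^*\ge\dots\ge\alpha_k^*$;*
2. *every maximizer of $\sigma_k(Q_A(\gamma))$ has $\prod_i\gamma_{i,1}=0$ and violates at least one qualification.*

*Moreover, $\mathbb P(n\rho\le t)=\prod_i(1-E_0(c_it))+o(1)$ for each $t>0$, and*
$$\mathbb P(\alpha_k^*=\rho)=\sum_{i=1}^k\int_0^\infty\prod_{j\ne i}E_1\Big(\frac{c_jt}{c_i}\Big)\,|E_0'(t)|\,dt+o(1). \tag{10}$$
*The sum in (10) is at most $k\mu^{k-1}$.*

**Proof.** By passing to subsequences, assume that the $c_i$ converge. Lemma 3.2(2) and Corollary 3.4 give $\chi=o_{\mathbb P}(n^2)$.

Each $\tau(S)$, and in particular $\alpha_1^*$, is one of the numbers $\sigma=\sigma_a(B_i)$ with $a\le k$. By Lemma 3.5 these are $O_{\mathbb P}(1/n)$, so $\chi\sigma^2=o_{\mathbb P}(1)$. The limiting points $\xi_{i,a}/c_i$ are almost surely distinct, and they tend to infinity with $a$.

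Given $\varepsilon>0$, choose $L$ so that, for large $n$,
$$\mathbb P\big(\min_j\sigma_L(B_j)>\max_i\sigma_k(B_i)\big)\ge1-\varepsilon .$$
The ratios between the $kL$ numbers $\sigma_a(B_i)$, $a\le L$, are bounded away from $1$ in probability. Hence all $\tau(S)$ are detached with probability tending to one. On that event, Theorem 4.3 gives assertions 1 and 2, apart from monotonicity.

To prove monotonicity, suppose $|S|=j\ge2$ and $\tau(S)>t$. This means $\sum_{i\in S}\nu_i(t)<j$. Remove an index with the largest $\nu_i(t)$. The remaining sum is less than $j-1$, so the remaining set $S'$ has $\tau(S')>t$. Thus $\alpha_{j-1}^*\ge\alpha_j^*$.

The law of $\rho=\max_i\sigma_1(B_i)$ follows from Lemma 3.5. On the same event, $\alpha_k^*=\rho$ holds exactly when
$$\max_i\sigma_1(B_i)<\min_i\sigma_2(B_i).$$
Pass to the limit by Lemma 3.5. If the maximum occurs at $i$ and $\xi_{i,1}=t$, the condition becomes $\xi_{j,1}<c_jt/c_i<\xi_{j,2}$ for all $j\ne i$. Independence gives (10). Each of its integrals is at most $\mu^{k-1}$. $\square$

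Now let $k$ grow with $n$. Over $\mathbb C$, the condition $\mathcal E_n\to0$ holds for points with mutual distances at least a constant times $k^{-1/2}$, provided $k\log k=o(n)$. Over $\mathbb R$, it holds for $k=o(\sqrt n)$ equally spaced points filling a fixed interval.

**Theorem 5.2.** *Assume (G), with $k=k(n)\to\infty$, and let $t_n$ solve $k^{-1}\sum_iM(c_it_n)=1$. Then $t_n$ is bounded away from $0$ and $\infty$, and in probability*
$$n\alpha_k^*-t_n\to0,\qquad n\alpha_1^*\to\infty,\qquad\frac{\alpha_k^*}{\rho}\le\frac{\alpha_k^*}{\alpha_1^*}\to0 .$$

**Proof.** If $M(t_*)=1$, then $t_*\le t_n\le t_*/\sqrt{1-\theta^2}$.

*A law of large numbers.* Let $t=t(n)$ be bounded, put $N_i=\nu_i(t/n)$, and fix an integer $L$. Apply Lemma 3.5 to one or two of the points, along subsequences on which the points and $t$ converge. It shows that, uniformly in $i$,
$$\mathbb E\min(N_i,L)=\sum_{a\le L}\mathbb P(\xi_a\le c_it)+o(1).$$
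It also shows that the covariance of $\min(N_i,L)$ and $\min(N_j,L)$ tends to zero, uniformly over pairs with $n|\lambda_i-\lambda_j|^2\ge k$. The other pairs $i\ne j$ number at most $k^2\mathcal E_n=o(k^2)$. By Chebyshev's inequality,
$$\frac1k\sum_i\Big(\min(N_i,L)-\sum_{a\le L}\mathbb P(\xi_a\le c_it)\Big)=o_{\mathbb P}(1). \tag{11}$$
By Lemma 3.2(4), $\mathbb E(N_i-L)^+\le\mathbb EN_i^2/L=O(1/L)$. Letting $L\to\infty$ gives
$$\frac1k\sum_i\big(N_i-M(c_it)\big)=o_{\mathbb P}(1). \tag{12}$$

*Lower bounds.* Take $L=1$ and $t$ fixed in (11). The proportion of indices with $n\sigma_1(B_i)>t$ is at least $E_0(t)-o_{\mathbb P}(1)$. As $E_0(t)>0$ for every $t$, we get $n\alpha_1^*\to\infty$.

Fix $0<\varepsilon<\min(1,t_*)$. Since $M$ is continuous and strictly increasing, there is $\eta>0$, independent of $n$, such that
$$\frac1k\sum_iM(c_i(t_n-\varepsilon))\le1-3\eta,\qquad\frac1k\sum_iM(c_i(t_n+\varepsilon))\ge1+3\eta .$$
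By (12) and (2), $n\alpha_k^*>t_n-\varepsilon$ with probability tending to one.

*Upper bound.* Let $t=t_n+\varepsilon$, and call $i$ *good* if $\|R_i\|_F\le Ln$. By Lemma 3.2(2), Lemma 3.2(4) and Cauchy–Schwarz, the quantity $k^{-1}\mathbb E\sum_{i\text{ not good}}N_i$ tends to zero as $L\to\infty$, uniformly in $n$. By (12), we can therefore fix $L$ so that
$$\sum_{i\text{ good}}N_i\ge(1+\eta)k$$
with probability as close to one as desired, for all large $n$.

Apply Lemma 2.2 to all singular pairs of good $B_i$ with singular value at most $t/n$. Pairs from the same $B_i$ are orthonormal. For pairs from $B_i$ and $B_j$ with $i\ne j$,
$$v_a^*v_b=\varepsilon_a\varepsilon_b\,u_a^*R_i^*R_ju_b,\qquad u_a^*u_b=\varepsilon_a\varepsilon_b\,v_a^*R_iR_j^*v_b .$$
Hence Corollary 3.4 gives
$$\mathbb E\,\Theta\le\Big(\frac tn\Big)^4\,\mathbb E\sum_{i\ne j\text{ good}}\big(\|R_i^*R_j\|_F^2+\|R_iR_j^*\|_F^2\big)\le Ct^4L^4k\,\mathcal E_n=o(k).$$
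So $\Theta/\varepsilon^2\le\eta k$ with probability tending to one. Lemma 2.2, with $\delta=\varepsilon$, then yields
$$n\alpha_k^*\le(t_n+\varepsilon)\sqrt{(1+\varepsilon)/(1-\varepsilon)}.$$
As $\varepsilon$ is arbitrary and $\rho\ge\alpha_1^*$, the theorem follows. $\square$

## 6. Conclusion

Under (G) with $k$ fixed, the combined bound $\max_j\alpha_j^*$ of [13] is exact with probability tending to one, and it is attained by its cheapest member. The bound $\alpha_k^*$ ties with it with an asymptotic probability that is exponentially small in $k$. When $k$ grows, $\alpha_k^*$ is not even of the right order of magnitude.

These results do not contradict the conditional theorems of [13, 14]. They show that the hypotheses of those theorems fail for typical matrices in this regime. Nothing is claimed for repeated or closely clustered targets, for non-Gaussian entries, or for the additional minimization over lists of targets in [14].

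## 7. Applications and numerical values

**Computing a nearest matrix.** For any $A$ with invertible shifts, Definition 4.1 can be checked from the $k$ singular value decompositions of the $B_i$. When $\alpha_1^*$ passes the check, formula (9), rescaled, is an optimal perturbation. No optimization over $\gamma$ is needed. Under (G) with $k$ fixed, the check succeeds with probability tending to one.

**The frequency of exceptions.** Suppose that (G) holds with $k$ fixed and that the $|\lambda_i|$ have a common limit. Examples are fixed points on a circle about $0$, or the real points $\lambda_j=jn^{-1/4}$. Then (10) converges to
$$p_k=k\int_0^\infty E_1(t)^{k-1}|E_0'(t)|\,dt,$$
and $p_k^{1/k}\to\mu$ as $k\to\infty$. The function $E_1$ is classical. Its derivation is recalled in each case to fix the normalization.

**Example 7.1 (real matrices).** Let $\Gamma$ be real Gaussian of order $m=2r+1$. By [10], its even-numbered squared singular values have density proportional to $\prod_iy_ie^{-y_i}\prod_{i<j}(y_i-y_j)^4$. Shifting the variables by $s$ and using Aomoto's integral [8, Chapter 4] gives
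$$\mathbb P\big(\sigma_2(\Gamma)^2>s\big)=e^{-rs}\sum_{l=0}^r\binom rl\frac{s^l}{(2l-1)!!}.$$
For $s=t^2/m$ this tends to $e^{-t^2/2}\cosh t$. Subtracting $E_0$ gives $E_1(t)=e^{-t^2/2}\sinh t$.

Put $\varphi(t)=e^{-t}\sinh^{k-1}t$. Integration by parts gives
$$p_k=k\int_0^\infty(1+t)\varphi(t)e^{-kt^2/2}\,dt=\int_0^\infty(k\varphi+\varphi')\,e^{-kt^2/2}\,dt .$$
Since $k\varphi+\varphi'=(k-1)\sinh^{k-2}t$, this proves (1). Here $\mu\approx0.735$, and evaluating (1) gives the following values.

| $k$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $p_k$ | 0.886 | 0.746 | 0.610 | 0.387 | 0.141 |

**Example 7.2 (complex matrices).** The squared singular values of a complex Gaussian matrix have density proportional to $\prod_ie^{-x_i}\prod_{i<j}(x_i-x_j)^2$. Subtracting the smallest one from the others leaves an independent Laguerre ensemble with weight $y^2e^{-y}$. By [9], $\xi_2^2-\xi_1^2$ is therefore independent of $\xi_1^2$, and it exceeds $s$ with probability $e^{-s}h(s)$, where
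$$h(s)=I_0(2\sqrt s)^2-I_1(2\sqrt s)^2$$
and $I_0,I_1$ are modified Bessel functions. Hence $E_1(t)=e^{-t^2}\int_0^{t^2}h(s)\,ds$, and $\mu\approx0.838$. Weber's integral $\int_0^\infty e^{-2s}I_\nu(2\sqrt s)^2\,ds=\frac e2I_\nu(1)$ gives
$$p_2=\int_0^\infty e^{-2s}h(s)\,ds=\frac e2\big(I_0(1)-I_1(1)\big)\approx0.953 .$$

In these examples, exceptions to the dominance of $\alpha_k^*$ are indeed uncommon for two prescribed eigenvalues. For six real ones they are already the majority.
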